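# How Many Designs Lie on the Frontier? Worst-Case Bounds on the Cost–Capacity Trade-off in Multi-disease Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Bish, Bish, and El Hajj partition $n$ diseases into pooled multiplex assays so as to minimize a weighted sum of expected cost and expected number of tests. When diseases are independent or co-infections are absent, they solve the problem for any one weight in $O(n^2)$ time. They leave open whether the number of assays is monotone in the weight. We ask how much structure the family of optimal designs must have.

**Methodology/results:** We work in their model, with general concave assay costs. A four-disease example shows that the number of assays is not monotone. With enough diseases and a large enough pool size limit, it can follow any finite sequence that starts at one and then stays above one. For every fixed pool size limit of at least two, the worst-case number of designs needed to contain an exact optimum for every weight is $n^{\Theta(\log n)}$ in both tractable cases, and $2^{\Theta(n)}$ under arbitrary co-infections. Replacing the weight by a capacity constraint makes both tractable cases NP-hard. The main tool is an embedding of two-criterion shortest path problems on layered networks into testing design.

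**Managerial implications:** More emphasis on cost can call for fewer assays. Computing a design for a stated preference is easy in the tractable cases, but no polynomial-size menu is exactly optimal for all preferences in every instance.

**Keywords:** Multiplex assay, Dorfman pooling, Pareto frontier, ordered partition, parametric shortest path, lower bound

## 1 Introduction and Motivation

A laboratory that screens for several diseases can combine diseases in one assay and combine specimens in one pool. Large assays save machine capacity. However, they make pools more likely to test positive, and each retest more expensive. Bish, Bish, and El Hajj [2] model this trade-off by putting weight $\lambda$ on cost and weight $1-\lambda$ on the number of tests. They offer the tester the family of designs obtained as $\lambda$ ranges over $[0,1]$.

Their results suggest that this family is small and orderly. For independent diseases, or without co-infections, some optimal design splits the prevalence ranking into intervals and can be found by a shortest path computation. When overall prevalence is low, there are thresholds in $\lambda$, with one assay used for small $\lambda$. In their case study, each reported frontier has a handful of designs, and the number of assays grows with $\lambda$. They prove this monotonicity for up to three diseases at low overall prevalence, and note that they have no example in which it fails [2, Remark 4].

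We determine how far these results can be strengthened under the assumptions of [2].

**Methodological contributions:**

1. We show that, after an initial interval with one assay, the number of assays can follow any finite sequence of values above one, provided that the number of diseases and the pool size limit are large enough (Theorem 1). We also give the missing example, with four diseases and a pool size limit of 32 (§6).
2. We determine the worst-case size of the frontier, up to a constant in the exponent, for every fixed pool size limit (Theorem 2). It is superpolynomial even for independent diseases.
3. We prove that the capacity-constrained problem is NP-hard in both cases where the weighted problem is known to be easy (Theorem 3).
4. We prove a converse to the shortest path reduction of [2]: every two-criterion shortest path problem on a layered network occurs, to any prescribed accuracy, within a testing instance of polynomial size (Theorem 4).

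**Managerial insights:** A search that only adds assays as the weight on cost rises can miss the optimum. A sweep over weights also does not replace a capacity constraint. These are worst-case statements about exact optimality; §7 discusses their scope.

§2 reviews related work and §3 states the model. §4 and §5 present the results, §6 gives the numerical example, and §7 concludes. Proofs are in the Appendix.

## 2 Literature Review

Two-stage pooling is due to Dorfman [5]. The closest work to ours is [2], which optimizes pooling and multiplexing jointly. Its ordered partition theorem builds on Chakravarty, Orlin, and Rothblum [4] and on Anily and Federgruen [1]. A later paper [11] studies a different retesting rule, in which the retest assay depends on the pooled outcome. We know of no earlier lower bound on the frontier size in the model of [2], and no earlier example of non-monotonicity.

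We also use the theory of parametric shortest paths. Consider an acyclic digraph with $\nu$ vertices, a source, a sink, and edge lengths $a_e+\mu b_e$. The shortest source–sink distance is a concave, piecewise linear function of $\mu\in\mathbb R$.

**Property 1.** *This function has at most $\nu^{\log_2\nu+O(1)}$ pieces (Gusfield [8]). For every large $\nu$, there is such a digraph for which it has $\nu^{\Omega(\log\nu)}$ pieces (Carstensen [3]; see also [10] and [6, Theorem 1]).*

The upper bound applies directly to the graph constructed in [2]. The lower bound does not, because that graph is highly constrained. It contains every forward edge, and its $\Theta(n^2)$ edge lengths are determined by $n$ sorted prevalences and $n$ values of a concave function. Our main task is to overcome these constraints.

Gajjar and Radhakrishnan [6] transfer the lower bound to another restricted class, planar graphs. Like them, we exclude unwanted paths with a quadratic penalty, although the constructions differ. Our upper bound for arbitrary co-infections adapts Gusfield's halving argument. The chain of binary choices behind Theorem 3 is a standard device for constrained and bicriterion paths, e.g., [7, 9].

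## 3 The Notation and the Model

### 3.1 The Decision Problem

Let $N=\{1,\dots,n\}$ be the disease set, with prevalences $\pi_1\ge\dots\ge\pi_n$. An *assay* is a nonempty set $S\subseteq N$, and $\pi(S)$ is the probability that a subject has at least one disease in $S$. Given a pool size limit $M\ge2$, the expected number of tests per subject, under the best testing method for $S$, is

$$T(S)=\min\Big\{1,\ \min_{t=2,\dots,M}\Big[\frac1t+1-(1-\pi(S))^t\Big]\Big\}.$$

One test for $s$ diseases costs $c(s)$. We use the following equivalent form of the cost assumption in [2].

**Assumption (A).** *With $c(0)=0$, the function $c$ is concave and non-decreasing on $\{0,\dots,n\}$, and $c(1)>0$.*

A *portfolio* $\mathbf S$ is a partition of $N$ into assays. Its tests, cost, and weighted objective are

$$T(\mathbf S)=\sum_{S\in\mathbf S}T(S),\qquad C(\mathbf S)=\sum_{S\in\mathbf S}c(|S|)\,T(S),\qquad TC(\mathbf S,\lambda)=\lambda C(\mathbf S)+(1-\lambda)T(\mathbf S).$$

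The best testing method minimizes both criteria, so we identify a design with its portfolio. Problem **TD** minimizes $TC$ over all portfolios. For $\lambda>0$, it is equivalent to minimizing $C+\mu T$, where $\mu=(1-\lambda)/\lambda$.

**Definition 1.** *The* frontier size *of an instance is the smallest size of a set of portfolios that contains an optimal one for every $\lambda\in[0,1]$. Equivalently, it is the number of linear pieces of $\min_{\mathbf S}TC(\mathbf S,\lambda)$. A* Pareto point *is a non-dominated pair $(C(\mathbf S),T(\mathbf S))$.*

### 3.2 The Tractable Structures

We call the following two co-infection structures *tractable*:

- *No co-infections:* $\pi(S)=\sum_{i\in S}\pi_i$.
- *Independent diseases:* $\pi(S)=1-\prod_{i\in S}(1-\pi_i)$.

A portfolio is *ordered* if each of its assays is an interval of $N$. Let $\underline p=1-3^{-1/3}\approx0.31$ denote the pooling threshold.

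**Property 2** (From [2, Theorems 4 and 5, Corollary 1]).

1. *Under either tractable structure, some optimal portfolio is ordered. Hence **TD** is a shortest path problem on an acyclic digraph with $n+1$ vertices and edge lengths affine in $\lambda$.*
2. *If $\pi(N)\le\underline p$, then the weights for which the single assay $N$ is optimal form an interval containing $0$.*

When the upper limits on the prevalences sum to at most one, the robust model of [2] is **TD** with no co-infections, evaluated at those limits [2, Remark 1]. All our constructions without co-infections therefore apply to the robust model as well.

## 4 Structural Properties of the Frontier

### 4.1 The Number of Assays

By Property 2, a low-prevalence frontier begins with one assay and does not return to it. Any finite pattern of larger counts can follow.

**Theorem 1.** *Take any integers $q_1,\dots,q_R\ge2$, any weights $0<\lambda_1<\dots<\lambda_R<\lambda_{R+1}=1$, and either tractable structure. For suitably large $n$ and $M$, there is an instance that satisfies (A), has equal prevalences and $\pi(N)\le\underline p$, and in which every optimal portfolio has:*

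1. *one assay for $\lambda\in[0,\lambda_1)$;*
2. *exactly $q_j$ assays for $\lambda\in(\lambda_j,\lambda_{j+1})$, $j=1,\dots,R$.*

Large drops do require a large pool size limit when the sum of the prevalences is bounded.

**Proposition 1.** *Under any co-infection structure, suppose that portfolios with $q$ and $q'$ assays are optimal at $\lambda$ and $\lambda'>\lambda$, respectively. Then $q-q'\le M^2\sum_i\pi_i$.*

### 4.2 The Number of Designs

The remaining theorems hold for every fixed pool size limit, including the value $M=32$ used in [2].

**Theorem 2.** *Fix $M\ge2$. As $n\to\infty$, the largest frontier size among $n$-disease instances that satisfy (A) is:*

1. *$n^{\Theta(\log n)}$ under each tractable structure;*
2. *$2^{\Theta(n)}$ under arbitrary co-infections. More precisely, for $n\ge7$ it lies between $\binom{n}{\lfloor(n-1)/2\rfloor}$ and $2n\,9^n$.*

*Both lower bounds hold for instances with $\pi(N)\le\underline p$.*

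Thus the tractable structures reduce the worst-case frontier from exponential to quasi-polynomial size, and no further. In particular, the $O(n^2)$ algorithm of [2] cannot be extended to list an optimal portfolio for every weight in polynomial time. This conclusion needs no complexity assumption.

## 5 Design Insight: Capacity Constraints and the Source of Complexity

### 5.1 Impact of a Capacity Constraint

A laboratory may know its budget and its capacity rather than a weight.

**Theorem 3.** *Fix $M\ge2$ and either tractable structure, and consider instances that satisfy (A) and $\pi(N)\le\underline p$.*

1. *Given rational prevalences, assay costs, and bounds $\overline C$ and $\overline T$, it is NP-hard to decide whether some portfolio has $C(\mathbf S)\le\overline C$ and $T(\mathbf S)\le\overline T$.*
2. *There are instances with $2^{n^{\Omega(1)}}$ Pareto points.*

Together with Theorem 2, part 2 shows that a menu containing an optimum for every weight can omit almost all Pareto points.

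### 5.2 Embedding a Network in a Testing Instance

A *layered network* is a directed multigraph with vertex layers $V_0,\dots,V_H$. The first and last layers consist of a source and a sink, respectively. Each edge goes from some $V_{h-1}$ to $V_h$, and every vertex and edge lies on a source–sink path. From now on, "path" means a source–sink path. For edge weights $a_e$, write $a(P)=\sum_{e\in P}a_e$.

**Theorem 4.** *Fix $M\ge2$ and either tractable structure. There is a polynomial $n_0$ with the following property. Take a layered network with $m\ge2$ edges and weights $a_e,b_e\in[-1,1]$, an integer $n\ge n_0(m)$, and $\delta\in(0,1)$. Then there are an $n$-disease instance satisfying (A) and $\pi(N)\le\underline p$, constants $C_0$, $T_0$, and $\alpha>0$, and an ordered portfolio $\mathbf S(P)$ for each path $P$, such that:*

1. *Different paths give different multisets of assay sizes, and*
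$$C(\mathbf S(P))=C_0+\alpha\,a(P),\qquad |T(\mathbf S(P))-T_0-\alpha\,b(P)|\le\alpha\delta.$$
2. *Call a portfolio a* path portfolio *if it equals some $\mathbf S(P)$ up to permuting diseases of equal prevalence. Every other portfolio costs more than $\max_PC(\mathbf S(P))+n/\delta$.*

*For rational input, the instance and the constants are rational and can be computed in time polynomial in $n$ and the input length.*

The proof has three steps. First, we record a path in small displacements of the boundaries between consecutive assays. Second, we choose the prevalences so that the interaction between assay size and assay prevalence penalizes all displacements that do not record a path. Third, we choose a concave cost that cancels the larger terms of the Dorfman formula, so that this interaction determines the optimum.

## 6 A Four-Disease Example

**Example 1.** Consider four diseases with no co-infections, $M=32$, and

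$$\boldsymbol\pi=(0.15,\ 0.04,\ 0.012,\ 0.0038),\qquad (c(1),\dots,c(4))=(100,\ 137.5,\ 159.8,\ 174).$$

Assumption (A) holds, and $\pi(N)=0.2058<\underline p$. Table 1 evaluates the eight ordered portfolios. Each of the seven unordered portfolios has $C>148$ and $T>1$, so it is dominated by the single assay.

**Table 1:** The ordered portfolios of Example 1 (bars separate assays; optimal values are in bold)

| Portfolio | Pool sizes | $T$ ($\lambda=0$) | $C+3T$ ($\lambda=1/4$) | $C+T$ ($\lambda=1/2$) | $C$ ($\lambda=1$) |
|---|---|---|---|---|---|
| 1234 | 3 | **0.8324** | 147.333 | 145.668 | 144.836 |
| 123∣4 | 3, 17 | 0.9467 | **146.851** | 144.957 | 144.011 |
| 12∣34 | 3, 8 | 1.0465 | 147.036 | 144.943 | 143.896 |
| 12∣3∣4 | 3, 10, 17 | 1.1371 | 147.193 | **144.919** | 143.782 |
| 1∣234 | 3, 5 | 1.1688 | 147.266 | 144.928 | **143.759** |
| 1∣23∣4 | 3, 5, 17 | 1.2750 | 147.616 | 145.066 | 143.791 |
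| 1∣2∣34 | 3, 6, 8 | 1.3477 | 147.991 | 145.296 | 143.948 |
| 1∣2∣3∣4 | 3, 6, 10, 17 | 1.4383 | 148.149 | 145.272 | 143.834 |

As $\lambda$ increases, the optimal number of assays is $1,2,3,2$, with changes at $\lambda\approx0.12$, $0.45$, and $0.58$. This is the alternation between two and three assays left open in [2, Remark 4]. By the same remark, it cannot occur with fewer diseases when $\pi(N)\le\underline p$.

The reversal is possible because the number of assays is a poor measure of capacity use. Portfolio 12∣3∣4 keeps the two common diseases together and tests the rare ones in large pools. It therefore uses fewer tests than 1∣234, in which both assays need small pools.

## 7 Conclusions, with Limitations and Future Research Directions

For general concave assay costs, the orderly frontiers in the case study of [2] are not guaranteed by the model. Even where each weighted problem is easy, the number of assays need not be monotone, the frontier can have $n^{\Theta(\log n)}$ designs, and the capacity-constrained problem is NP-hard.

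Our bounds concern exact optimality. The asymptotic constructions use many diseases with small prevalences, and the competing designs are nearly tied, as they also are in Example 1. They do not rule out short menus of nearly optimal designs. The reduction in Theorem 3 gives only weak NP-hardness.

The constructions also use the full freedom of Assumption (A). It remains open whether the frontier has polynomial size under the tractable structures when the cost is a fixed charge plus a constant charge per disease, as in the case study of [2].

## A Appendix

### A.1 Preliminaries

Fix a layered network with $m\ge2$ edges. We write $\mathrm{poly}$ for a bound of the form $m^{O(1)}$ with an absolute exponent. In particular, such a bound does not depend on the parameters $D$ and $L$ chosen below. For a vector $\mathbf y=(y_0,\dots,y_q)$, let $\Delta_k=y_k-y_{k-1}$.

### A.2 Supporting Results

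The first lemma encodes paths as integer vectors.

**Lemma A.1.** *There are $q\le3m(m+2)$ and distinct integer vectors $\mathbf y(P)$, one for each path, with $y_0=y_q=0$ and entries bounded by $\mathrm{poly}$, such that:*

1. *The indices $1,\dots,q$ split into $H$ blocks. For $k$ in block $h$, the pair $(y_{k-1}(P),y_k(P))$ depends only on the $h$-th edge of $P$.*
2. *For every path, $\sum_k\Delta_k(P)=\sum_kk\Delta_k(P)=0$ and $\Delta_q(P)=0$.*
3. *For any edge weights $w_e$, there are coefficients $u_k\in\{0\}\cup\{w_e\}_e$ such that $\sum_ku_k\Delta_k(P)=w(P)$ for every path.*
4. *Each edge $e$ has an index $k(e)$ in its block and a value $d_e$ such that $\Delta_{k(e)}(P)=d_e$ if and only if $e\in P$. The indices $k(e)$ are distinct.*
5. *Let $A_k=\{\Delta_k(P):P\text{ a path}\}$. Call $\mathbf y$* admissible *if $y_0=y_q=0$ and $\Delta_k\in A_k$ for all $k$. There are integers $v_k$ and functions $\psi_k:A_k\to\mathbb Z$, all bounded by $\mathrm{poly}$, such that*
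$$\Psi(\mathbf y)=\sum_{k=1}^{q-1}v_ky_k^2+\sum_{k=1}^q\psi_k(\Delta_k)$$
*is zero at every $\mathbf y(P)$ and at least $1$ at every other admissible vector.*

*Proof.* Number the edges $1,\dots,m$, and number the vertices within each layer starting from $0$. Encode $P=(e_1,\dots,e_H)$ as a word $\sigma_0,\dots,\sigma_J$, where $J=H(m+2)$. Set $\sigma_0=0$. For each $h$ in turn, append a block that consists of the $m+1$ letters

$$2e_h+\mathbf 1[e_h\le f],\qquad f=0,1,\dots,m,$$

followed by the number of the head of $e_h$. All letters lie in $[0,2m+1]$, and $\sigma_J=0$.

Let $\mathcal A_j$ be the set of pairs $(\sigma_{j-1},\sigma_j)$ that occur in these words. Any sequence whose $j$-th consecutive pair lies in $\mathcal A_j$, for every $j$, is the word of a path. Indeed, the pair that enters a block selects an edge $e$ leaving the current vertex. Each of the first $m+1$ letters of the block identifies $e$, and so forces the next letter.

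Let $K=4m+3$ and $q=3J$. Define $y_0=0$ and

$$(y_{3j-2},\,y_{3j-1},\,y_{3j})=(\sigma_j,\ (K-1)\sigma_j,\ -K\sigma_j),\qquad j=1,\dots,J.$$

Assign these three indices to the block of letter $j$. Then $\Delta_{3j-2}=\sigma_j+K\sigma_{j-1}$, which determines both letters.

*Parts 1 and 2.* The letters of block $h$, and the letter preceding them, are determined by $e_h$. This gives part 1. Each triple sums to zero, so $\sum_kk\Delta_k=qy_q-\sum_{k<q}y_k=0$. The other two identities follow from $y_0=y_{q-1}=y_q=0$.

*Parts 3 and 4.* Let $j(e)\ge2$ be the position of the letter with $f=e$ in the block of edge $e$. For $j=j(e)$,

$$\Delta_{3j-4}+\Delta_{3j-3}+\Delta_{3j-2}=\sigma_j-\sigma_{j-1}=\mathbf 1[e\in P].$$

These index triples are disjoint for different edges. Part 3 follows by setting $u_k=w_e$ on the triple of $e$, and $u_k=0$ elsewhere. For part 4, take $k(e)=3j(e)-2$ and $d_e=2e+1+2eK$.

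*Part 5.* For admissible $\mathbf y$, define

$$\Psi(\mathbf y)=\sum_{j=1}^J\Big[y_{3j-2}^2-(\Delta_{3j-2}\bmod K)^2\Big]+JK^2\sum_{j=1}^J\Big[\big(y_{3j-1}-(K-1)y_{3j-2}\big)^2+\big((K-1)y_{3j}+Ky_{3j-1}\big)^2\Big].$$

The identity $2y_{k-1}y_k=y_{k-1}^2+y_k^2-\Delta_k^2$ puts $\Psi$ in the required form. If the second sum is nonzero, then $\Psi\ge JK^2-J(K-1)^2\ge1$.

Suppose that the second sum is zero. Put $x_0=0$ and $x_j=y_{3j-2}$, so that the $j$-th triple is $(x_j,(K-1)x_j,-Kx_j)$. By admissibility, $\Delta_{3j-2}=\sigma'+K\sigma$ for some $(\sigma,\sigma')\in\mathcal A_j$. Hence

$$x_j=\sigma'+K(\sigma-x_{j-1}),$$

and the $j$-th term of the first sum is $x_j^2-\sigma'^2$. If $\sigma=x_{j-1}$, this term is zero and $(x_{j-1},x_j)\in\mathcal A_j$. Otherwise $|x_j|\ge K-\sigma'>\sigma'$, and the term is at least $1$. Thus $\Psi\ge1$ unless $(x_j)$ is the word of a path, in which case $\Psi=0$. ∎

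By part 1, any sum $\sum_k\phi_k(y_{k-1}(P),y_k(P))$ equals $w(P)$ for suitable edge weights: $w_e$ collects the terms in the block of $e$.

The second lemma turns the vectors into portfolios. Given numbers $r_1,\dots,r_n$, which we call *ranks*, and a function $g$ of assay size, define

$$r(S)=\sum_{i\in S}r_i,\qquad G(\mathbf S)=\sum_{S\in\mathbf S}|S|\,r(S),\qquad F(\mathbf S)=\sum_{S\in\mathbf S}g(|S|)-G(\mathbf S).$$

**Lemma A.2.** *There is a polynomial $n_0$ such that the following holds for all $n\ge n_0(m)$ and all weights $b_e\in[-1,1]$. There are ranks $0<r_1\le\dots\le r_n$, a function $g$, constants $F^*$, $G_0$, and $\kappa>0$, and ordered portfolios $\mathbf S(P)$ with pairwise different multisets of sizes, such that:*

1. *$F(\mathbf S(P))=F^*$ for every path. Every portfolio that is not some $\mathbf S(P)$, up to permuting diseases of equal rank, has $F\ge F^*+\kappa$.*
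2. *All $\mathbf S(P)$ have $q$ assays and the same value of $\sum_S|S|^2$. Moreover, $G(\mathbf S(P))=G_0+b(P)$.*
3. *For $k$ in block $h$, the $k$-th assay of $\mathbf S(P)$ depends only on the $h$-th edge of $P$. There are sets $S_e$, of distinct sizes, such that $\mathbf S(P)$ has an assay of size $|S_e|$ if and only if $e\in P$. In that case $S_e$ is its only assay of that size.*

*The quantities $r_i$, $|g|$, and $1/\kappa$ are bounded by a polynomial in $n$.*

*Proof.* **Step 1: Assay sizes.** Let $U\ge1$ be the largest absolute value in $\bigcup_kA_k$, and let $W=qU$. Every admissible vector satisfies $|y_k|\le W$.

On paths, $\sum_k\Delta_k(\Delta_k-1)/2$ is a sum of integer edge weights bounded by $\mathrm{poly}$. By Lemma A.1(3), there are integers $\ell_k$, bounded by $\mathrm{poly}$, such that

$$\sum_k\ell_k\Delta_k(P)+\frac12\sum_k\Delta_k(P)\big(\Delta_k(P)-1\big)=0\quad\text{for every }P.\tag{1}$$

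Since $\Delta_q(P)=0$, we may replace $\ell_q$ by any value in $\{0,\dots,q-1\}$.

Let the integer $D$ be a sufficiently large polynomial in $m$, and put $L_k=L+kD+\ell_k$. Choose the integer $L$, and $\ell_q$, so that $\sum_kL_k=n$. By taking $n_0$ large, we can make $L/D$ exceed any required polynomial in $m$. In particular, we may assume

$$D>2\big(U+\max_k|\ell_k|\big),\qquad L\ge50qW,\qquad L/2\le L_k-2W,\qquad L_k+W\le2L.$$

A size $L_k+\Delta$ with $\Delta\in A_k$ is said to have *type* $k$. Every size of type $k$ is smaller than every size of type $k+1$.

For admissible $\mathbf y$, let $\mathbf S(\mathbf y)$ be the ordered portfolio whose $k$-th assay has size $L_k+\Delta_k$. Set $\mathbf S(P)=\mathbf S(\mathbf y(P))$. Different paths give different multisets of sizes. The $k$-th assay ends at position $L_1+\dots+L_k+y_k$, so part 3 follows from Lemma A.1(1) and (4). By (1) and Lemma A.1(2), for every path,

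$$\sum_k(L_k+\Delta_k)^2=\sum_kL_k^2+2\sum_k\ell_k\Delta_k+\sum_k\Delta_k^2=\sum_kL_k^2.$$

**Step 2: Ranks.** Define $\theta_0=1/2$, $\theta_1=3/2$, and

$$\theta_{k+1}-2\theta_k+\theta_{k-1}=2\kappa v_k,\qquad k=1,\dots,q-1.\tag{2}$$

Choose a rational $\kappa\in(0,1/4]$, with $1/\kappa\le\mathrm{poly}$, so that $|\theta_k-k-1/2|\le1/10$ for all $k$.

Split $N$ into consecutive classes in the order buffer $0$, core $1$, buffer $1$, …, core $q$, buffer $q$.

- Buffers $0$ and $q$ have $W$ diseases each, and the other buffers have $2W$. The diseases in buffer $k$ have rank $\theta_k$.
- Core $k$ has $L_k-2W$ diseases of rank $k+\tau_k$. The shifts $\tau_k$ are chosen in Step 3 and satisfy $|\tau_k|\le1/(10q)$.

The rank increases by at least $3/10$ from each class to the next.

The $k$-th assay of $\mathbf S(\mathbf y)$ consists of $W-y_{k-1}$ diseases from buffer $k-1$, all of core $k$, and $W+y_k$ diseases from buffer $k$. Its total rank is

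$$\Lambda_k+\theta_ky_k-\theta_{k-1}y_{k-1},\qquad\text{where }\ \Lambda_k=(L_k-2W)(k+\tau_k)+W(\theta_{k-1}+\theta_k).$$

Put $\Gamma_k=\sum_{j=k}^{q-1}(L_{j+1}-L_j)\theta_j$. Summation by parts gives $\sum_kL_k(\theta_ky_k-\theta_{k-1}y_{k-1})=-\sum_k\Gamma_k\Delta_k$. Also,

$$\Delta_k(\theta_ky_k-\theta_{k-1}y_{k-1})=\frac{\theta_{k-1}+\theta_k}{2}\,\Delta_k^2+\frac{\theta_k-\theta_{k-1}}{2}\,(y_k^2-y_{k-1}^2).$$

Summing over $k$ and using (2), we obtain, for every admissible $\mathbf y$,

$$G(\mathbf S(\mathbf y))=G_0+\sum_{k=1}^qf_k(\Delta_k)-\kappa\sum_{k=1}^{q-1}v_ky_k^2,\tag{3}$$

where $G_0=\sum_kL_k\Lambda_k$ and $f_k(\Delta)=(\Lambda_k-\Gamma_k)\Delta+\frac12(\theta_{k-1}+\theta_k)\Delta^2$.

**Step 3: Core shifts.** We can write $\Lambda_k-\Gamma_k=kL+(L_k-2W)\tau_k+E_k$, where $E_k$ does not depend on the shifts and $|E_k|\le D\cdot\mathrm{poly}$. On paths, the terms $kL\Delta_k$ sum to zero. Hence, by (3) and Lemma A.1(1),

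$$G(\mathbf S(P))=G_0+\sum_k(L_k-2W)\tau_k\Delta_k(P)+w(P),$$

where the weights $w_e$ do not depend on the shifts and $|w_e|\le D\cdot\mathrm{poly}$. By Lemma A.1(3), we can choose the shifts so that the middle sum equals $b(P)-w(P)$. Then $|\tau_k|\le(D/L)\cdot\mathrm{poly}$, which is at most $1/(10q)$ when $L/D$ is large enough. This completes part 2.

**Step 4: The function $g$.** On sizes of type $k$, set

$$g(L_k+\Delta)=\tfrac12Dk^2L_k+f_k(\Delta)+\kappa\psi_k(\Delta).$$

With $F^*=\frac D2\sum_kk^2L_k-G_0$, equation (3) gives

$$F(\mathbf S(\mathbf y))=F^*+\kappa\Psi(\mathbf y)\quad\text{for every admissible }\mathbf y.\tag{4}$$

On sizes that have no type, give $g$ a value so large that any portfolio using such a size has $F\ge F^*+1$. A value polynomial in $n$ suffices, since all other terms of $F$ are polynomially bounded in $n$.

**Step 5: Excluding the other portfolios.** Consider any portfolio, ordered or not, in which every size has a type. Since $n\le2qL$ and each size is at least $L/2$, it has at most $4q$ assays. A size $s$ of type $k$ satisfies

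$$|g(s)-\tfrac12Dk^2s|\le L\cdot\mathrm{poly},\qquad |s-L-kD|\le\mathrm{poly}.$$

Let $k_i$ be the type of the assay that contains disease $i$. Completing the square gives

$$F(\mathbf S)=-\sum_i\Big(Lr_i+\frac D2r_i^2\Big)+\frac D2\sum_i(k_i-r_i)^2+\mathrm{err},\qquad|\mathrm{err}|\le L\cdot\mathrm{poly}.\tag{5}$$

The first sum does not depend on the portfolio. In $\mathbf S(P)$, each core disease contributes at most $1/(100q^2)$ to $\sum_i(k_i-r_i)^2$, and each of the $2qW$ buffer diseases contributes at most $0.36$. That sum is therefore at most $L/50+qW\le L/25$.

If some type $k$ is missing from $\mathbf S$, then core $k$ alone contributes at least $0.81\,L/2>2L/5$. Comparing with $\mathbf S(P)$ in (5), we get $F(\mathbf S)-F^*\ge0.18\,DL-L\cdot\mathrm{poly}$. This is at least $1$ by the choice of $D$.

Suppose instead that every type occurs. One assay of each type already covers at least $n-W$ diseases. Since $W<L/2$, there is no further assay. The sizes therefore define an admissible vector $\mathbf y$. By the rearrangement inequality, $\mathbf S(\mathbf y)$ maximizes $G$ among the portfolios with these sizes. There are two cases.

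- Suppose that $\mathbf S$ is not $\mathbf S(\mathbf y)$ up to permuting equal ranks. Then some disease lies in a larger assay than a disease of higher rank. Exchanging the two raises $G$ by at least $3/10$, so $F(\mathbf S)\ge F(\mathbf S(\mathbf y))+3/10\ge F^*+\kappa$.
- Otherwise $F(\mathbf S)=F^*+\kappa\Psi(\mathbf y)$ by (4). By Lemma A.1(5), this equals $F^*$ if $\mathbf y$ comes from a path, and is at least $F^*+\kappa$ if it does not.

This proves part 1. ∎

### A.3 Proofs

We prove Theorem 4 before Theorems 2 and 3, which use it.

**Proof of Theorem 1.** Let $Q=\max_jq_j$ and $n=Q^{4R+2}$. For $j=1,\dots,R$, put $d_j=Q^{2j}$ and $u_j=(q_j-1)d_j$. Then $d_j\le u_j<Q^{2j+1}\le\sqrt n$, so the sizes $n-u_j$ are distinct and exceed $n/2$.

A portfolio has *profile* $j$ if it consists of one assay of size $n-u_j$ and $q_j-1$ assays of size $d_j$. Profile $0$ is the single assay.

*Isolating the profiles.* Define $g(d_j)=1$, $g(n-u_j)=1-q_j$, $g(n)=0$, and $g(s)=Q$ for every other size. Then $\sum_Sg(|S|)=0$ on each profile. We claim that this sum is at least $1$ on every other portfolio.

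A portfolio has at most one assay with a size of the form $n-u_j$. The claim is clear if it has none, or if it uses one of the sizes that were assigned the value $Q$. In the remaining case, the other assays have sizes in $\{d_1,\dots,d_j\}$ and total size $(q_j-1)d_j$. There are thus at least $q_j-1$ of them, with equality only for profile $j$. This proves the claim.

*Ordering the profiles by tests.* Give every disease prevalence $p$, set $M=\lceil p^{-1/2}\rceil$, and let $T_s$ be the expected tests for an assay of size $s$. As $p\to0$ with $n$ fixed, the classical estimate for Dorfman pooling gives

$$T_s/(2\sqrt p)\to\sqrt s,\qquad s=1,\dots,n.\tag{6}$$

To verify (6), let $\pi=(1+o(1))sp$ be the assay prevalence. The pool size $\lceil\pi^{-1/2}\rceil\le M$ shows that $T_s\le2\sqrt\pi+\pi\to0$. The optimal pool size $t$ therefore satisfies $t\pi\to0$, and so $T_s\ge1/t+(1-o(1))t\pi\ge(2-o(1))\sqrt\pi$.

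Since $0<\sqrt n-\sqrt{n-u_j}<1$, the quantity $\sum_S\sqrt{|S|}-\sqrt n$ for profile $j\ge1$ lies in $(Q^j-1,\ Q^{j+1}-1)$. These intervals are disjoint and increase with $j$. By (6), we can fix $p$ so small that:

- $\pi(N)\le\underline p$;
- the single assay uses strictly fewer tests than any other portfolio;
- the tests of the profiles satisfy $T^{(0)}<T^{(1)}<\dots<T^{(R)}$;
- the function $s/T_s$, extended by $0$ at $s=0$, is strictly increasing and strictly concave on $\{0,\dots,n\}$.

*Choosing the cost.* Let $z_0=0$ and $z_j=z_{j-1}-\frac{1-\lambda_j}{\lambda_j}\big(T^{(j)}-T^{(j-1)}\big)$. Put $h(n-u_j)=z_j$, and $h(s)=0$ for all other sizes. Define

$$c(s)=\frac{B_1s+B_2\,g(s)+h(s)}{T_s},$$

where $B_2>\max_j|z_j|$ and $B_1$ is large enough for (A) to hold.

Profile $j$ costs $B_1n+z_j$. Every portfolio outside the profiles costs more than $B_1n$, so it is strictly worse than the single assay in both criteria. Finally, the objective of profile $j$ minus that of profile $j-1$ is

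$$\big(T^{(j)}-T^{(j-1)}\big)\,(1-\lambda/\lambda_j).$$

Hence profile $0$ is the only optimal profile on $[0,\lambda_1)$, and profile $j$ is the only optimal profile on $(\lambda_j,\lambda_{j+1})$. ∎

**Proof of Proposition 1.** Let $\mathbf S$ and $\mathbf S'$ be the two portfolios. Multiply $TC(\mathbf S,\lambda)\le TC(\mathbf S',\lambda)$ by $\lambda'$, multiply $TC(\mathbf S',\lambda')\le TC(\mathbf S,\lambda')$ by $\lambda$, and add. The cost terms cancel, leaving $T(\mathbf S)\le T(\mathbf S')$. Every assay satisfies $1/M\le T(S)\le1/M+M\sum_{i\in S}\pi_i$. Therefore $q/M\le q'/M+M\sum_i\pi_i$. ∎

**Proof of Theorem 4.** Apply Lemma A.2. For a small $\varepsilon>0$, set

$$\pi_i=\varepsilon^2(1-\varepsilon r_i).$$

These prevalences are positive and non-increasing, and two are equal exactly when the ranks are equal. In this proof, the constants in $O(\cdot)$ are independent of $\varepsilon$ and, for fixed $M$, are bounded by a polynomial in $n$.

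*Tests.* If $n\varepsilon^2<M^{-3}$, then $\pi(N)<1/8<\underline p$. Moreover, pool size $M$ is optimal for every assay, because it uses fewer than $1/M+1/M^2<1/(M-1)$ tests. Let $X(S)=\sum_{i\in S}\pi_i=\varepsilon^2(|S|-\varepsilon r(S))$. Expanding the Dorfman formula gives

$$T(S)=\frac1M+MX(S)+\beta'\sum_{i\in S}\pi_i^2-\beta X(S)^2+O(\varepsilon^6).\tag{7}$$

Here $(\beta,\beta')=(M(M-1)/2,\,0)$ without co-infections, and $(\beta,\beta')=(M^2/2,\,M/2)$ for independent diseases.

Sum (7) over the $q$ assays of $\mathbf S(P)$. The first three terms give a total that does not depend on $P$. For the fourth term,

$$\sum_SX(S)^2=\varepsilon^4\sum_S|S|^2-2\varepsilon^5G(\mathbf S(P))+O(\varepsilon^6).$$

Put $\alpha=2\beta\varepsilon^5$. By Lemma A.2(2), there is a constant $T_0$ such that

$$T(\mathbf S(P))=T_0+\alpha\,b(P)+O(\varepsilon\alpha).\tag{8}$$

*Costs.* Start from

$$c_0(s)=\varepsilon^{-4}s-M^2\varepsilon^{-2}s^2+M^2\varepsilon^{-1}g(s).$$

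For $s=|S|$, equation (7) gives $M\,T(S)=1+M^2\varepsilon^2s-M^2\varepsilon^3r(S)+O(\varepsilon^4)$. The terms of order $\varepsilon^{-2}$ cancel in the product, so

$$c_0(s)\,T(S)=\frac{s}{M\varepsilon^4}+\frac M\varepsilon\big(g(s)-s\,r(S)\big)+\rho(S),\qquad\rho(S)=O(1).\tag{9}$$

By Lemma A.2(3), an edge $e$ determines the assays in its block. Let $\rho_e$ be the sum of $\rho(S)$ over those assays. Define

$$c(|S_e|)=c_0(|S_e|)+\frac{\alpha a_e-\rho_e}{T(S_e)}\quad\text{for each edge }e,$$

and let $c=c_0$ at all other sizes. Then $c-c_0=O(1)$.

Put $C_0=n/(M\varepsilon^4)+MF^*/\varepsilon$. In $\mathbf S(P)$, the correction for edge $e$ is incurred once if $e\in P$, and not at all otherwise. By (9) and Lemma A.2(1), we therefore have $C(\mathbf S(P))=C_0+\alpha\,a(P)$ exactly. Every portfolio that is not a path portfolio satisfies

$$C(\mathbf S)\ge C_0+M\kappa/\varepsilon-O(1).\tag{10}$$

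*Choice of $\varepsilon$.* With $c(0)=0$, the first differences of $c$ are $\varepsilon^{-4}+O(\varepsilon^{-2})$, and the second differences are $-2M^2\varepsilon^{-2}+O(\varepsilon^{-1})$. For small $\varepsilon$, Assumption (A) thus holds, (8) completes part 1, and (10) gives part 2.

It suffices to take $1/\varepsilon$ to be an integer of size $n^{O(1)}/\delta$. All quantities in Lemma A.2 and in this proof are given by explicit rational formulas, and their values have polynomial bit length. The construction therefore runs in polynomial time. ∎

**Proof of Theorem 2.**

*Part 1.* The upper bound follows from Properties 1 and 2.

For the lower bound, take a digraph from Property 1 with $\nu$ vertices and $B=\nu^{\Omega(\log\nu)}$ pieces. Delete everything that lies on no source–sink path, and place the remaining vertices in separate layers in topological order. Subdivide each edge that skips layers, giving the added edges zero length. The result is a layered network with $m\le\nu^3$ edges. Translate $\mu$ so that all breakpoints are positive, and scale all weights into $[-1,1]$.

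Choose positive values $\mu_1,\dots,\mu_B$, one in the interior of each piece. No path is shortest at two of these values. Let $\gamma>0$ be such that, at each $\mu_j$, every path that is not shortest exceeds the minimum by at least $\gamma$. Apply Theorem 4 with $\delta$ so small that $\delta\mu_j\le1$ and $2\delta\mu_j<\gamma$ for all $j$.

Every portfolio has $0<T(\mathbf S)\le n$. By Theorem 4(2), only path portfolios can therefore minimize $C+\mu_jT$. By Theorem 4(1), the path of any minimizer is shortest at $\mu_j$. Thus no portfolio is optimal at two of the weights $1/(1+\mu_j)$, and the frontier size is at least $B$.

This construction works for every $n\ge n_0(\nu^3)$. For a given large $n$, we may take $\nu=n^{\Omega(1)}$, which gives $B=n^{\Omega(\log n)}$.

*Part 2, upper bound.* For $Z\subseteq N$, consider the optimal objective over partitions of $Z$, as a function of $\lambda$. Let $B_s$ be its largest number of pieces over all $Z$ with $|Z|\le s$, so that $B_0=1$.

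List the assays of a partition of $Z$, and single out the one at which the cumulative size first exceeds $|Z|/2$. The assays before it cover at most $|Z|/2$ diseases, and so do the assays after it. There are at most $3^s$ ways to split $Z$ into these three sets. For each split, the optimal objective is concave in $\lambda$ and has at most $2B_{\lfloor s/2\rfloor}$ pieces.

A minimum of concave piecewise linear functions has at most as many pieces as those functions have in total. Hence $B_s\le2\cdot3^sB_{\lfloor s/2\rfloor}$, and so $B_n\le2n\,9^n$.

*Part 2, lower bound.* Start with independent diseases of a common small prevalence $p$, so that $\pi(N)<\underline p$ and pool size $M$ is strictly optimal for every assay. An assay of size $s$ uses $T_s=1/M+1-(1-p)^{Ms}$ tests. Set

$$c(s)=s/T_s=Ms-M^3ps^2+O(p^2).$$

For small $p$, this function is strictly increasing and satisfies (A). Fix such a $p$.

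By inclusion–exclusion, the numbers $\pi(S)$, $S\ne\emptyset$, are affine coordinates for the joint distribution. All $2^n$ joint probabilities are positive, so these coordinates can be perturbed independently. Consequently, for any sufficiently small numbers $x_S$, some joint distribution has $T(S)=T_{|S|}+x_S$ for every assay $S$. Under that distribution, a portfolio costs $n+\sum_Sc(|S|)\,x_S$.

Let $k=\lfloor(n-1)/2\rfloor$ and $B=\binom nk$. For $n\ge7$ we have $2k<n<3k$. The only portfolios with all sizes in $\{k,n-k\}$ are therefore $\mathbf S_j=\{S_j,N\setminus S_j\}$, where $S_1,\dots,S_B$ are the $k$-subsets of $N$.

For a small $\eta>0$, set $x_S=\eta$ whenever $|S|\notin\{k,n-k\}$. Since $c(k)\ne c(n-k)$, we can choose $x_{S_j}$ and $x_{N\setminus S_j}$, both $O(\eta^2)$, so that

$$C(\mathbf S_j)=n+\eta^4j^2,\qquad T(\mathbf S_j)=T_k+T_{n-k}-2\eta^2j.$$

Take $\mu=\eta^2i$ with $i\in\{1,\dots,B\}$. Each $\mathbf S_j$ has $C+\mu T=n+O(\eta^2)$, while every other portfolio has $C\ge n+c(1)\eta-O(\eta^2)$. Among the $\mathbf S_j$, the objective is a constant plus $\eta^4(j-i)^2$. For small $\eta$, portfolio $\mathbf S_i$ is thus the unique optimum at this $\mu$. The frontier size is at least $B$. ∎

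**Proof of Theorem 3.** We reduce from Subset Sum [7]. Take positive integers $w_1,\dots,w_H$ with total $Z$, and an integer target $w\in[0,Z]$. Build a chain of $H$ stages. Stage $h$ has two parallel edges, with weights $(a,b)=(0,0)$ and $(a,b)=(w_h/Z,\,-w_h/Z)$. Apply Theorem 4 with $\delta=1/(3Z)$ and the smallest permitted $n$.

A path corresponds to a subset of the integers. If that subset has sum $x$, then its portfolio satisfies

$$C=C_0+\frac{\alpha x}{Z},\qquad\Big|T-T_0+\frac{\alpha x}{Z}\Big|\le\frac{\alpha}{3Z}.\tag{11}$$

*Part 1.* Set $\overline C=C_0+\alpha w/Z$ and $\overline T=T_0-\alpha w/Z+\alpha/(3Z)$. Since $\overline C\le\max_PC(\mathbf S(P))$, only path portfolios can meet the budget. By (11), the budget is met exactly when $x\le w$. Since $x$ is an integer, the capacity bound is met exactly when $x\ge w$. A feasible portfolio therefore exists if and only if some subset has sum $w$.

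*Part 2.* Take $w_h=2^{h-1}$, so that the $2^H$ subset sums are distinct. By (11), the cost strictly increases with $x$, and the number of tests strictly decreases. All other portfolios cost more than every path portfolio, so they dominate none of them. The instance thus has at least $2^H$ Pareto points, while $n=H^{O(1)}$. ∎
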